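\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\textbf{The Attainable Chi-Square Accuracy of Robust Rao Tests for a Simple Hypothesis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how close the null distribution of a Rao-type statistic can come to its $\chi^2_p$ limit when its self-standardized sensitivity is at most $\gamma$. The null hypothesis is simple, the null distribution is nonatomic, and the score is arbitrary. For a fixed score, the best uniform error has exact order $n^{-m}$ when $\gamma^2$ lies strictly between the $m$th and $(m+1)$th terms of a sequence of Laguerre zeros, $p,\ p+2,\ p+2+\sqrt{2p+4},\dots$. If the score may depend on $n$, the order $n^{-1}$ remains unimprovable below $p+2$. Above $p+2$, a vanishing asymmetry in the score doubles the exponent, provided that $p\ge2$ or $m$ is even. For $p=1$ the exact orders in the first three ranges become $n^{-1}$, $n^{-4}$ and $n^{-9/2}$, and the exponent in the $m$th range is always less than $3m$.
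\end{abstract}

\section{Introduction}

The score test of Rao (1948) owes much of its popularity to two features: it is computed under the null hypothesis, and it is referred to a chi-square table. The accuracy of this reference was studied by Chandra and Ghosh (1979) and Harris (1985). Its error is typically of order $n^{-1}$, and Cordeiro and Ferrari (1991) showed how to remove the leading term by transforming the statistic.

A separate line of work protects the test from outliers by replacing the likelihood score with a bounded function (Heritier and Ronchetti, 1994). Basu et al.~(2022) use the $\beta$-score of the density power divergence (Basu et al., 1998). They show that the resulting Rao-type statistic is asymptotically chi-square, and that its second order influence function is bounded whenever the score is. Their first simulation, on a normal mean with known variance, reveals a cost. The classical statistic is exactly chi-square there, whereas the levels of the robust tests move away from the nominal value as $\beta$ increases.

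The purpose of this paper is to find out how much of this cost is unavoidable. We allow every score whose self-standardized sensitivity is at most $\gamma$, and we seek the smallest Kolmogorov distance between the null distribution of the statistic and $\chi^2_p$. For nonatomic null distributions the answer does not depend on the model. With a fixed score it changes by a whole power of $n$ each time $\gamma^2$ passes one of a sequence of thresholds $\xi_1=p<\xi_2=p+2<\xi_3<\cdots$.

If the score is tuned to the sample size, the threshold $p+2$ is still a barrier, but the later ones can be beaten. A bounded score has tails that are too light. A slight asymmetry, which is harmful in a fixed score, can be made to cancel this defect. For one parameter the best attainable orders are as follows.
\begin{center}
\begin{tabular}{ccc}\hline
range of $\gamma^2$ & fixed score & score depending on $n$\\\hline
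$(1,\,3)$ & $n^{-1}$ & $n^{-1}$\\
$(3,\,3+\sqrt6)$ & $n^{-2}$ & $n^{-4}$\\
$(3+\sqrt6,\,5+\sqrt{10})$ & $n^{-3}$ & $n^{-9/2}$\\\hline
\end{tabular}
\end{center}
For $p\ge3$, the best error falls from order $n^{-1}$ to $O(n^{-6})$ as soon as $\gamma^2$ exceeds $p+2$.

Several ingredients are classical. That matching normal moments speeds up the central limit theorem follows from the Edgeworth expansion (Bhattacharya and Ranga Rao, 1976); see Gaunt (2020) for functions of normalized sums, and Ibragimov (1967) for a converse for univariate sums with a fixed summand distribution. The extremal role of quadrature rules belongs to the Chebyshev--Markov theory (Karlin and Studden, 1966), and Wu and Verd\'u (2010) used it to imitate a normal law by a discrete one. Zhilova (2020) gives finite sample upper bounds for the classical Rao statistic. Robinson, Ronchetti and Young (2003) attain relative error $O(n^{-1})$ with a different statistic based on $M$-estimators. We know of no earlier determination of the accuracy compatible with a given sensitivity, and of no earlier use of the cancellation in Section 5.

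The paper proceeds as follows. Section 2 introduces the statistics and the thresholds, and Section 3 reduces the approximation error to finitely many coefficients. Fixed scores are treated in Section 4, and scores depending on the sample size in Section 5. Section 6 applies the results to the $\beta$-score, and Section 7 concludes.

\section{Rao-type statistics and their sensitivity}

Let $X,X_1,\dots,X_n$ be independent observations from a model with parameter $\theta\in\R^p$, and consider $H_0:\theta=\theta_0$. Probabilities and expectations refer to the null distribution $P_0$. We write $Z$ for a standard normal vector in $\R^p$, $\mu_j=E|Z|^{2j}$ for the moments of $\chi^2_p$, and $B_\gamma$ for the closed ball of radius $\gamma$ about the origin. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

\begin{definition}
A \emph{score} is a measurable $\R^p$-valued function $u$ with $Eu(X)=0$ and nonsingular covariance matrix $K$. Its Rao-type statistic, sensitivity and approximation error are given by
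\[
R_n=nU_n^TK^{-1}U_n,\quad U_n=\frac1n\sum_{i=1}^nu(X_i),\qquad
\gamma(u)^2=\sup_xu(x)^TK^{-1}u(x),
\]
\[
\Delta_n(u)=\sup_x\big|P(R_n\le x)-P(\chi^2_p\le x)\big|.
\]
\end{definition}

The quantity $\gamma(u)$ is the self-standardized sensitivity of Krasker and Welsch (1982). The second order influence function found by Basu et al.~(2022) is $2u^TK^{-1}u$, so its supremum is $2\gamma(u)^2$. Put
\[
Y=K^{-1/2}u(X),\qquad S_n=n^{-1/2}(Y_1+\dots+Y_n).
\]
Then $R_n=|S_n|^2$ and $|Y|\le\gamma(u)$. Since $E|Y|^2=p$, we always have $\gamma(u)^2\ge p$.

\begin{definition}
For $m\ge1$ write $m=2k-1+\nu$ with $\nu\in\{0,1\}$. The threshold $\xi_m$ is the largest zero of $x^\nu L_k^{(p/2-1+\nu)}(x/2)$, where $L_k^{(a)}$ is the Laguerre polynomial.
\end{definition}

Thus
\[
\xi_1=p,\qquad\xi_2=p+2,\qquad\xi_3=p+2+\sqrt{2p+4},\qquad\xi_4=p+4+\sqrt{2p+8}.
\]
The sequence increases strictly, and $\xi_m/m\to4$ for fixed $p$ (Szeg\H{o}, 1975, Chapter VI). The $k+\nu$ zeros in the definition are the nodes of the Gauss rule ($\nu=0$) or the Gauss--Radau rule ($\nu=1$) for $\chi^2_p$. This rule has positive weights and integrates polynomials of degree at most $m$ exactly.

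\begin{lemma}\label{mom}
\begin{enumerate}
\item[i)] If $0\le W\le\gamma^2<\xi_m$ and $EW^j=\mu_j$ for $1\le j<m$, then $EW^m<\mu_m$.
\item[ii)] If $\gamma^2>\xi_m$, there is a spherically symmetric density $f$ on $B_\gamma$, bounded away from zero there, whose moments of order at most $2m+1$ are those of $Z$.
\item[iii)] Fix $D$. Any array of cumulants of orders at most $D$ that is close enough to that of $f$ belongs to a density on $B_\gamma$. This density tends uniformly to $f$ as the array tends to that of $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_1<\dots<x_k=\xi_m$ be the positive nodes. The polynomial
\[
\pi(x)=x^\nu(\xi_m-x)\prod_{i<k}(x-x_i)^2
\]
has degree $m$ and leading coefficient $-1$, and it vanishes at all the nodes. Hence $E\pi(\chi^2_p)=0$ and $\mu_m-EW^m=E\pi(W)\ge0$. In the case of equality, $W$ matches $m$ moments and is concentrated on the nodes other than $\xi_m$. The Lagrange basis polynomial of the node $\xi_m$ has degree at most $m$. It would have mean zero under $W$ and positive mean under $\chi^2_p$, which is impossible. This proves i).

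For ii), we claim that $(\mu_1,\dots,\mu_m)$ is interior to the convex hull of $\{(x,\dots,x^m):0\le x\le\gamma^2\}$. Otherwise some nonzero polynomial of degree at most $m$ is nonnegative on $[0,\gamma^2]$ and has nonpositive mean under $\chi^2_p$. It then vanishes at every node, and doubly at the positive ones. This makes $2k+\nu=m+1$ zeros, a contradiction.

The means of a regular minimal exponential family fill the interior of its convex support (Barndorff-Nielsen, 1978, Theorem 9.2). So some density $f(y)\propto\exp(\sum_{j\le m}b_j|y|^{2j})$ on $B_\gamma$ satisfies $\int|y|^{2j}f=\mu_j$ for $j\le m$. Spherical symmetry gives the other moments.

For iii), add to $f$ a small polynomial of degree at most $D$ on $B_\gamma$. The map from its coefficients to its moments of orders $0,\dots,D$ is an invertible Gram matrix, and moments are continuous functions of cumulants.
\end{proof}

The error $\Delta_n(u)$ depends only on the law of $Y$, so our constructions will specify only this law. The next result turns such a law into a score with nontrivial local power. Let $s$ be the likelihood score at $\theta_0$, and let $J=E[us^T]$. In a regular model the non-centrality parameter at $\theta_0+n^{-1/2}d$ is $d^TJ^TK^{-1}Jd$.

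\begin{proposition}\label{real}
Let $P_0$ be nonatomic. Every density $f$ on $B_\gamma$ with mean zero and identity covariance is the null density of a score with $\gamma(u)\le\gamma$. If $s$ has mean zero and a nonsingular covariance matrix, the score can be chosen so that $|Jd|\ge c|d|$ for all $d$, with $c$ independent of $f$.
\end{proposition}

\begin{proof}
A nonatomic probability space carries a random vector with any prescribed law, which gives the first statement. For the second, truncate, center and rescale $s$ to get a function $a$ with $|a|\le1$, $Ea=0$ and $E[as^T]$ nonsingular. Take a finite partition of the sample space for which the cell means $\bar s$ satisfy $E|s-\bar s|\le\eta$, and let $\bar a$ denote the cell means of $a$.

On each cell give $u$ the conditional density $f(y)(1+\bar a^Ty/\gamma)$. Then $u$ has density $f$ and cell means $\bar a/\gamma$. Therefore $J$ is within $(\gamma+\gamma^{-1})\eta$ of $\gamma^{-1}E[as^T]$ in operator norm, and it suffices to take $\eta$ small.
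\end{proof}

\section{The null distribution of Rao-type statistics}

Let $\gamma(u)\le\gamma$, and let $\av{\cdot}$ denote the average over $\omega$ in the unit sphere of $\R^p$. Write
\[
\Lambda(t)=\log Ee^{t^TY}-\tfrac12t^Tt=\sum_{j\ge3}\lambda_j(t),
\]
where $j!\,\lambda_j(t)$ is the $j$th cumulant of $t^TY$. For complex $|z|\le1/(4\gamma)$ we have $|Ee^{z\omega^TY}-1|\le e^{1/4}-1$, and so $|\Lambda(z\omega)|\le1$. By Cauchy's inequality,
\begin{equation}\label{cum}
|\lambda_j(\omega)|\le(4\gamma)^j.
\end{equation}
Define
\begin{align}
H_n(z,\omega)&=n\Lambda(z\omega/\sqrt n)=\sum_{j\ge3}n^{1-j/2}\lambda_j(\omega)z^j,\nonumber\\
F_n(z)&=e^{-z^2/2}\av{Ee^{z\omega^TS_n}}-1=\sum_{j\ge2}a_{j,n}z^{2j}.\label{F}
\end{align}
The function $F_n$ is entire, and $F_n=\av{e^{H_n}}-1$ for $|z|\le\sqrt n/(4\gamma)$. On the disc of radius $\rho_n=n^{1/6}/(8\gamma)$, (\ref{cum}) gives $|H_n|\le1/4$. Hence
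\begin{equation}\label{aj}
|a_{j,n}|\le\rho_n^{-2j}.
\end{equation}

Let $\phi_p$ be the density of $Z$, and put $\ell_j(x)=\int_{|y|^2\le x}(\nabla^2)^j\phi_p(y)\,dy$. By the divergence theorem, $\ell_j(x)$ is $x^{p/2}e^{-x/2}$ times a polynomial of exact degree $j-1$.

\begin{lemma}\label{key}
Fix $L\ge2$, and let $\gamma(u)\le\gamma$.
\begin{enumerate}
\item[i)] With $C$ depending only on $p$, $\gamma$ and $L$,
\[
\max_{j\le L}|a_{j,n}|\le C\{\Delta_n(u)+n^{-(L+1)/3}\}.
\]
\item[ii)] Put $c_0=1/(512\gamma^3)$, and suppose that $|Ee^{it^TY}|\le q<1$ for $|t|\ge c_0$. Then, uniformly in $x$,
\[
P(R_n\le x)-P(\chi^2_p\le x)=\sum_{j=2}^La_{j,n}\ell_j(x)+O(n^{-L/3}),
\]
with a constant depending only on $p$, $\gamma$, $L$ and $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be an independent uniformly distributed orthogonal matrix. The characteristic function of $VS_n$ is $g_n(t)=e^{-|t|^2/2}\{1+F_n(i|t|)\}$. Let $g_{n,L}$ be the function obtained by stopping the series (\ref{F}) at $j=L$. By (\ref{aj}),
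\begin{equation}\label{tr}
|g_n(t)-g_{n,L}(t)|\le2e^{-|t|^2/2}(|t|/\rho_n)^{2L+2},\qquad|t|\le\rho_n/2.
\end{equation}
For larger $|t|$ the left side is at most $2+\sum_{j\le L}(|t|/\rho_n)^{2j}$. It is therefore at most $C(|t|/\rho_n)^{2L+2}$ for all $t$.

For $0\le v\le1$ we have $Ee^{-vR_n/2}=Eg_n(\sqrt v\,Z)$. With $y=v/(1+v)$, this gives
\begin{equation}\label{lap}
(1+v)^{p/2}Ee^{-vR_n/2}=1+\sum_{j=2}^La_{j,n}\mu_j(-y)^j+O(n^{-(L+1)/3}).
\end{equation}
Integration by parts shows that $|Ee^{-vR_n/2}-(1+v)^{-p/2}|\le\Delta_n(u)$. The polynomial in (\ref{lap}) is thus $O(\Delta_n(u)+n^{-(L+1)/3})$ on $[0,1/2]$. All norms on polynomials of degree at most $L$ are equivalent, and i) follows.

For ii), put $\eta=n^{-L}$ and $S'=VS_n+\eta Z$, with $Z$ independent of the rest. We claim that the characteristic function $g_n(t)e^{-\eta^2|t|^2/2}$ of $S'$ is within $O(n^{-(L+1)/3})$ of $g_{n,L}$ in $L^1$. On $|t|\le\rho_n/2$ this follows from (\ref{tr}). On the rest of $|t|\le c_0\sqrt n$, (\ref{cum}) gives $|g_n(t)|\le e^{-|t|^2/4}$. Beyond that ball $|g_n|\le q^n$, which contributes $O(q^n\eta^{-p})$. Finally, the integral of $|g_{n,L}|$ over $|t|>\rho_n/2$ is smaller than any power of $n$. This proves the claim.

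By Fourier inversion, the density of $S'$ is uniformly within $O(n^{-(L+1)/3})$ of $\phi_p+\sum_{j\le L}a_{j,n}(\nabla^2)^j\phi_p$. Integration gives the stated expansion for $|S'|^2$ when $\sqrt x\le2\log n$. The norms $|S'|$ and $|S_n|$ differ by at most $\eta\log n$, except with probability $O(n^{-L})$, and the approximating distribution function is Lipschitz in $\sqrt x$. So the expansion holds for $R_n$ when $\sqrt x\le\log n$. At $\sqrt x=\log n$ it shows that $P(R_n>x)=O(n^{-L/3})$, which covers all larger $x$.
\end{proof}

The assumption in ii) holds for any fixed law that satisfies Cram\'er's condition $\limsup_{|t|\to\infty}|Ee^{it^TY}|<1$. It also holds, with a single $q$ and for all large $n$, along a sequence of densities that converges in $L^1$.

\begin{remark}\label{bart}
Part i) remains true if $\Delta_n(u)$ is replaced by the Kolmogorov distance $\delta$ between $bR_n$ and $\chi^2_p$, for any $b>0$. Put $\delta'=\delta+n^{-(L+1)/3}$ and $\kappa=1/b-1$. By (\ref{aj}) we may assume that $\delta'$ is small. The left side of (\ref{lap}) is $(1+\kappa y)^{-p/2}+O(\delta)$, and taking $y=1/2$ shows that $\kappa$ is small. The polynomial in (\ref{lap}) has no linear term, so comparing coefficients gives $|\kappa|+\max_{j\le L}|a_{j,n}|\le C(\delta'+\kappa^2)$. Hence $\kappa=O(\delta')$, and the assertion follows. All the lower bounds below therefore also hold after multiplication of $R_n$ by a Bartlett factor.
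\end{remark}

\section{Rao-type statistics with a fixed score}

\begin{definition}
The \emph{order} $m(u)$ of a bounded score is the largest $m\ge1$ such that
\begin{equation}\label{Am}
\lambda_j\equiv0\quad(3\le j\le m+1)\qquad\text{and}\qquad E|Y|^{2j}=\mu_j\quad(1\le j\le m).
\end{equation}
\end{definition}

Condition (\ref{Am}) always holds for $m=1$. By Lemma \ref{mom} i), the order is finite and
\begin{equation}\label{ord}
\xi_{m(u)}\le\gamma(u)^2.
\end{equation}

\begin{theorem}\label{fixed}
Let $u$ be a bounded score of order $m$. Then $\liminf_n n^m\Delta_n(u)>0$. If $Y$ satisfies Cram\'er's condition, then also $\Delta_n(u)=O(n^{-m})$. In that case
\[
n^m\{P(R_n>\chi^2_{p,\alpha})-\alpha\}
\]
converges for every $\alpha\in(0,1)$, and the limit is zero for at most $m+1$ values of $\alpha$.
\end{theorem}

\begin{proof}
Put $c_j=\av{\omega_1^{2j}}/(2j)!$. Under (\ref{Am}) the series $\Lambda$ starts at degree $m+2$, so the two expressions for $F_1$ give
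\[
e^{-z^2/2}\sum_jc_j(E|Y|^{2j}-\mu_j)z^{2j}=\sum_j\av{\lambda_{2j}}z^{2j}+O(z^{2m+4}).
\]
It follows that $\av{\lambda_{2j}}=0$ for $j\le m$, and that
\begin{equation}\label{A}
A:=\av{\lambda_{2m+2}}=c_{m+1}\big(E|Y|^{2m+2}-\mu_{m+1}\big).
\end{equation}
On $|z|\le1$ we have $H_n=O(n^{-m/2})$, and hence $F_n=\av{H_n}+\frac12\av{H_n^2}+O(n^{-3m/2})$. Therefore, uniformly on this disc,
\[
n^mF_n(z)\longrightarrow Az^{2m+2}+Bz^{2m+4},\qquad B=\tfrac12\av{\lambda_{m+2}^2}.
\]
Since (\ref{Am}) fails for $m+1$, the numbers $A$ and $B$ are not both zero.

Apply Lemma \ref{key} with $L=3m+3$. Part i) gives the lower bound. Part ii) shows that $n^m\{P(R_n\le x)-P(\chi^2_p\le x)\}$ tends uniformly to $A\ell_{m+1}(x)+B\ell_{m+2}(x)$. This limit is $x^{p/2}e^{-x/2}$ times a nonzero polynomial of degree at most $m+1$.
\end{proof}

\begin{corollary}\label{ladder}
Let $P_0$ be nonatomic and $\xi_m<\gamma^2<\xi_{m+1}$. Every score with $\gamma(u)\le\gamma$ satisfies $\liminf_n n^m\Delta_n(u)>0$, and some such score satisfies $\Delta_n(u)=O(n^{-m})$.
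\end{corollary}

\begin{proof}
By (\ref{ord}), every such score has order at most $m$. Lemma \ref{mom} ii) and Proposition \ref{real} provide a score of order $m$ that has a density.
\end{proof}

For fixed $p$ and large $\gamma$, the best exponent is thus asymptotic to $\gamma^2/4$.

\section{Rao-type statistics with a score depending on the sample size}

Throughout this section $P_0$ is nonatomic, and we study
\[
\Delta_n^*(\gamma)=\inf\{\Delta_n(u):\gamma(u)\le\gamma\}.
\]
We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$ for all large $n$.

\subsection{The first threshold}

\begin{theorem}\label{first}
If $p<\gamma^2<p+2$, then $\Delta_n^*(\gamma)\asymp n^{-1}$.
\end{theorem}

\begin{proof}
Identity (\ref{A}) holds with $m=1$ for every score, and $E|Y|^4\le\gamma^2p$. Hence
\[
a_{2,n}=\av{\lambda_4}/n\le-c_2\,p\,(p+2-\gamma^2)/n.
\]
Lemma \ref{key} i) with $L=3$ gives the lower bound, uniformly in $u$. The upper bound is in Corollary \ref{ladder}.
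\end{proof}

\subsection{Cancellation above the first threshold}

In the proof of Theorem \ref{fixed}, light tails produce a negative term $Az^{2m+2}$, whereas a cumulant that varies with the direction produces a positive term through its square. For a fixed score, terms of the same degree in $z$ arising in these two ways carry different powers of $n$. A cumulant of order $m+1$ and size $n^{-1/2}$ brings them into balance. This requires $m\ge2$, because the covariance of $Y$ is prescribed.

\begin{theorem}\label{double}
Let $m\ge2$ and $\gamma^2>\xi_m$.
\begin{enumerate}
\item[i)] If $p\ge2$ or $m$ is even, then $\Delta_n^*(\gamma)=O(n^{-2m})$.
\item[ii)] If $p\ge3$ and $m$ is even, then $\Delta_n^*(\gamma)=O(n^{-3m})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $h$ is a real homogeneous polynomial of degree $m+1$ such that the averages $\av{h^j}$, $j\le2k-1$, are the standard normal moments. We first show that $\Delta^*_n(\gamma)=O(n^{-km})$.

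By decreasing $\gamma$ we may assume that $\gamma^2<\xi_{m+1}$. Let $f$ be the density in Lemma \ref{mom} ii). Its function $\Lambda$ is a power series in $t^Tt$ that starts at $(t^Tt)^{m+1}$. The first coefficient is negative, by (\ref{A}) and Lemma \ref{mom} i). We can therefore write
\[
\Lambda(t)=-\tfrac12(t^Tt)^{m+1}v(t^Tt)^2,
\]
where $v$ is analytic near zero and has real coefficients. Consider the power series
\[
\Lambda(t)+n^{-1/2}h(t)\,v(t^Tt).
\]
It has no terms of degree below three, and its coefficients tend to those of $\Lambda$. By Lemma \ref{mom} iii), for large $n$ there is a density $f_n$ on $B_\gamma$, with mean zero and identity covariance, whose function $\Lambda$ agrees with this series up to degree $2km+2$. Moreover $f_n\to f$ uniformly.

Put $w=n^{-m/2}z^{m+1}v(z^2/n)$. For a score with density $f_n$, (\ref{cum}) gives, uniformly on $|z|\le1$,
\[
H_n(z,\omega)=w\,h(\omega)-\tfrac12w^2+O(n^{-km}).
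\]
By the assumption on $h$, we have $\av{e^{wh}}=e^{w^2/2}+O(|w|^{2k})$. Thus $F_n=O(n^{-km})$ on the unit disc, and the same bound holds for its coefficients. Lemma \ref{key} ii) with $L=3km$ proves the claim.

It remains to find $h$. For i) we need $k=2$. If $p=1$ and $m$ is even, take $h(t)=t^{m+1}$. If $p\ge2$, take the multiple of $\mathrm{Re}(t_1+it_2)^{m+1}$ with $\av{h^2}=1$. Its odd moments vanish, because a rotation changes its sign.

For ii) we need $k=3$. The degree $d=m+1\ge3$ is odd, so all odd moments vanish, and it suffices to find $h$ with $\av{h^4}/\av{h^2}^2=3$. For $h=t_1^d$ this ratio equals
\[
\frac{EZ_1^{4d}}{(EZ_1^{2d})^2}\prod_{i=0}^{d-1}\frac{p+2i}{p+2d+2i}.
\]
It increases with $p$, and at $p=3$ it is $(2d+1)^2/(4d+1)>3$.

Next, let $h$ be a combination, with independent standard normal coefficients, of an orthonormal basis of the $N$ spherical harmonics of degree $d$. By rotation invariance, $h(\omega)$ has variance $N$ at every $\omega$. Hence $E\av{h^4}=3N^2$ and $E\av{h^2}^2=N^2+2N$, so some $h$ has ratio less than $3$. The nonzero homogeneous polynomials of degree $d$ form a connected set, and the value $3$ is therefore attained.
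\end{proof}

\subsection{Lower bounds and exact rates for one parameter}

\begin{theorem}\label{exact}
Let $p=1$.
\begin{enumerate}
\item[i)] If $3<\gamma^2<3+\sqrt6$, then $\Delta_n^*(\gamma)\asymp n^{-4}$.
\item[ii)] If $3+\sqrt6<\gamma^2<5+\sqrt{10}$, then $\Delta_n^*(\gamma)\asymp n^{-9/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\lambda_j=\lambda_j(1)$ and $h_j=n^{1-j/2}\lambda_j$. By (\ref{cum}), $h_j=O(n^{1-j/2})$ uniformly over the scores considered. As power series,
\[
\log(1+F_n)=\sum_{j\text{ even}}h_jz^j+\log\cosh\Big(\sum_{j\text{ odd}}h_jz^j\Big).
\]
The coefficients of $z^4,\dots,z^{12}$ in this series are
\begin{gather*}
b_4=h_4,\qquad b_6=h_6+\tfrac12h_3^2,\qquad b_8=h_8+h_3h_5,\\
b_{10}=h_{10}+\tfrac12h_5^2+h_3h_7,\qquad b_{12}=h_{12}+h_5h_7+h_3h_9-\tfrac1{12}h_3^4.
\end{gather*}
They are polynomials without constant term in $a_{2,n},\dots,a_{6,n}$. By Lemma \ref{key} i) with $L=14$, each of them is $O(\Delta_n(u)+n^{-5})$.

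\emph{Proof of i).} The upper bound is Theorem \ref{double} with $m=2$. For the lower bound, suppose that $\gamma(u_n)\le\gamma$ and $\Delta_n(u_n)=o(n^{-4})$ along a subsequence. Passing to a further subsequence, the laws of $Y$ converge, together with all their moments, to the law of a variable $Y_\infty$ in $[-\gamma,\gamma]$.

From $b_4$, $b_6$ and $b_{10}$ we obtain in turn
\[
h_4=o(n^{-4}),\qquad h_3=O(n^{-1}),\qquad h_5=O(n^{-7/4}).
\]
In particular $\lambda_3,\lambda_4,\lambda_5\to0$. From $b_{12}$ we then get $h_3^4=O(n^{-17/4})+o(n^{-4})$, so that $h_3=o(n^{-1})$. Returning to $b_6$ gives $\lambda_6\to0$. Thus $Y_\infty$ has the first six standard normal moments, and Lemma \ref{mom} i) forces $\gamma^2\ge\xi_3=3+\sqrt6$. This is a contradiction.

\emph{Lower bound in ii).} Suppose that $\Delta_n(u_n)=o(n^{-9/2})$ along a subsequence. As above, we may assume that $h_3=o(n^{-1})$ and that $Y_\infty$ has six normal moments. Since $\gamma^2<\xi_4$, Lemma \ref{mom} i) shows that its eighth cumulant is negative. Hence $b_8$ gives
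\[
h_3h_5\ge cn^{-3},
\]
and consequently $n^2|h_5|\to\infty$. From $b_{10}$ it follows that $h_3h_7=-\{\frac12+o(1)\}h_5^2$. Substituting this into $b_{12}$, we find
\[
\big\{\tfrac12+o(1)\big\}\frac{(h_3h_5)^3}{h_3^4}+\frac{h_3^4}{12}=h_{12}+h_3h_9-b_{12}=o(n^{-9/2}).
\]
Both terms on the left are positive. By the arithmetic--geometric mean inequality, their sum is at least a constant times $(h_3h_5)^{3/2}$, and hence at least a constant times $n^{-9/2}$. This is again a contradiction.

\emph{Upper bound in ii).} Take $f$ from Lemma \ref{mom} ii) with $m=3$. Its coefficients $\lambda_3,\dots,\lambda_7$ vanish. Keep its $\lambda_8$, $\lambda_9$ and $\lambda_{10}$, and prescribe
\[
h_3=n^{-9/8},\quad h_4=0,\quad h_5=-\frac{h_8}{h_3},\quad h_6=-\frac{h_3^2}2,\quad h_7=-\frac{h_{10}+h_5^2/2}{h_3}.
\]
Then $h_j=O(n^{-3j/8})$ for $3\le j\le7$, so $\lambda_j=O(n^{j/8-1})\to0$ for these $j$. By Lemma \ref{mom} iii), the prescription is realized by densities on $[-\gamma,\gamma]$ that tend to $f$.

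By construction $b_4=b_6=b_8=b_{10}=0$, and so $a_{j,n}=0$ for $j\le5$. The bound $h_j=O(n^{-3j/8})$ also holds for $j\ge8$, by (\ref{cum}). Every monomial $h_{j_1}\cdots h_{j_r}$ in $a_{j,n}$ has $j_1+\dots+j_r=2j$. Therefore $a_{j,n}=O(n^{-3j/4})=O(n^{-9/2})$ for $j\ge6$. Lemma \ref{key} ii) with $L=14$ completes the proof.
\end{proof}

The next theorem limits the gain in every range. Its last step is the Wronskian method for bounding the multiplicity of a zero of a sum of exponentials (see Voorhoeve and van der Poorten, 1975).

\begin{theorem}\label{general}
Let $p=1$ and $1<\gamma^2<\xi_{m+1}$. Then, for all large $n$,
\[
\Delta_n^*(\gamma)\ge c\,n^{-m(3m+1)/(m+1)}.
\]
\end{theorem}

\begin{proof}
Put $\tau=m(3m+1)/(m+1)$, and suppose that $\gamma(u_n)\le\gamma$ and $\Delta_n(u_n)=o(n^{-\tau})$ along a subsequence. By Lemma \ref{mom} i) and weak compactness, $\max_{3\le j\le2m+2}|\lambda_j|$ is bounded away from zero. Define $r_n>0$ by
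\[
\max_{3\le j\le2m+2}n|\lambda_j|r_n^j=1.
\]
Then $r_n\le Cn^{-1/(2m+2)}$, and (\ref{cum}) gives $n\lambda_jr_n^j\to0$ for $j>2m+2$. Along a further subsequence, the coefficients of $n\Lambda(r_nz)$ converge to those of a nonzero polynomial $H$ that is divisible by $z^3$ and has degree $d\le2m+2$. With $G(z)=H(-z)$, the coefficients of $F_n(\sqrt n\,r_nz)$ converge to those of
\[
F=\tfrac12(e^H+e^G)-1.
\]

We claim that $F$ has a nonzero coefficient of some order $N\le6m+2$. If $G=H$, this is clear. Otherwise consider the identity
\[
2\{(e^H)'F''-(e^H)''F'\}=e^{H+G}\big\{H'G'(G'-H')+H'G''-H''G'\big\}.
\]
The polynomial $G'-H'$ is nonzero and has degree at most $2m$. So the first term in the braces on the right has degree between $2d-2$ and $6m+2$, while the other two have degree at most $2d-3$. The right side therefore vanishes at zero to order at most $6m+2$. If $F=O(z^N)$, the left side is $O(z^N)$, because $H=O(z^3)$. The claim follows.

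Since $F$ is even, $N$ is even, and
\[
|a_{N/2,n}|\ge c(\sqrt n\,r_n)^{-N}\ge c\,n^{-Nm/(2m+2)}\ge c\,n^{-\tau}.
\]
This contradicts Lemma \ref{key} i) with $L=9m$.
\end{proof}

For $p=1$ and large $\gamma$, Theorems \ref{double} and \ref{general} place the best exponent between $\{\frac12+o(1)\}\gamma^2$ and $\{\frac34+o(1)\}\gamma^2$.

\section{Examples}

In both examples $X\sim\mathcal N_p(\theta,I)$ and $\theta_0=0$. Up to a constant factor, the $\beta$-score is $u_\beta(x)=xe^{-\beta|x|^2/2}$, with $\beta>0$. It has a spherically symmetric density, and direct calculation gives
\[
\gamma(u_\beta)^2=\frac{(1+2\beta)^{p/2+1}}{e\beta},\qquad
\frac{E|Y|^{2j}}{\mu_j}=\frac{(1+2\beta)^{j(p/2+1)}}{(1+2j\beta)^{p/2+j}}.
\]

\subsection{Example 1 (The order of the $\beta$-score)}

\begin{proposition}\label{beta}
The equation $(1+2\beta)^{p+2}=(1+4\beta)^{p/2+2}$ has a unique positive root $\beta_p$, and $\beta_p>1/p$. The error $\Delta_n(u_\beta)$ has exact order $n^{-2}$ for $\beta=\beta_p$, and exact order $n^{-1}$ for every other $\beta>0$.
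\end{proposition}

\begin{proof}
The logarithm of the moment ratio above is $M(j)$, where
\[
M(x)=x(p/2+1)\log(1+2\beta)-(p/2+x)\log(1+2\beta x).
\]
As a function of $\beta$, the value $M(2)$ starts at zero, has a derivative with the sign of $p\beta-1$, and tends to infinity. This gives the root.

The second derivative $M''(x)$ has the sign of $\beta p/2-1-\beta x$, so $M$ has at most three zeros in $[0,\infty)$. Two of them are $0$ and $1$. Hence $M(2)=0$ implies $M(3)\ne0$. Since $\lambda_3\equiv0$, the order of the score is two at $\beta_p$ and one elsewhere, and Theorem \ref{fixed} applies.
\end{proof}

For instance, $\beta_4=(1+\sqrt5)/4$. As $p\to\infty$ with $\beta=b/p$, we have $pM(2)\to2b^2-4b$, so $p\beta_p\to2$. With this choice of the tuning parameter, the Pitman efficiency $\{(1+2\beta)/(1+\beta)^2\}^{p/2+1}$ tends to one. The squared sensitivity is then asymptotically $e/2$ times the threshold $p+2$.

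\subsection{Example 2 (One-dimensional normal mean)}

The case $p=1$ is the first scenario simulated by Basu et al.~(2022). By Proposition \ref{beta}, the error has exact order $n^{-1}$ for all $\beta\in(0,1]$. The squared sensitivity decreases on this interval, and is approximately $4.84$, $3.05$, $2.48$ and $1.91$ at $\beta=0.1$, $0.2$, $0.3$ and $1$.

For $0.3\le\beta\le1$, Theorem \ref{first} shows that no score of the same or smaller sensitivity has an error of smaller order, even if it depends on $n$. At the sensitivities of $\beta=0.1$ and $\beta=0.2$, the order can be improved to $n^{-2}$ with a fixed score and to $n^{-4}$ with a varying one. Neither order can be improved further.

A fixed score of order two need not lose much efficiency. Take $u(x)=x$ for $|x|\le3/2$ and $u(x)=b\,\mathrm{sign}(x)$ otherwise. Here $b\approx2.257$ is the positive solution of $Eu^4=3(Eu^2)^2$. This score has $\gamma(u)^2\approx4.40$ and Pitman efficiency approximately $0.974$. Its law has an absolutely continuous component, so Theorem \ref{fixed} gives $\Delta_n(u)\asymp n^{-2}$.

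The densities $f_n$ of Section 5 can be realized in this model by the increasing scores $u_n(x)=Q_n(\Phi(x))$, where $Q_n$ is the quantile function of $f_n$. These converge boundedly to the increasing score with density $f$. The passage from $f$ to $f_n$ therefore leaves the Pitman efficiency unchanged.

\section{Concluding Remarks}

For a simple hypothesis with a nonatomic null distribution, the attainable order of the chi-square approximation is governed by the sensitivity bound and the dimension. Apart from the threshold values of $\gamma^2$, we have determined it for fixed scores in every dimension. For scores depending on $n$ we have determined it when $\gamma^2<p+2$, and when $p=1$ and $\gamma^2<5+\sqrt{10}$. In the higher ranges for $p=1$ our two bounds on the exponent differ. For $p\ge2$ and $\gamma^2>p+2$ we have constructions for such scores, but no lower bound.

The lower bounds concern the chi-square reference distribution, with or without a constant Bartlett factor. They do not apply to tests calibrated by simulation or by a nonlinear transformation of the statistic, although they show how large such a correction must be. Composite hypotheses, in which the restricted estimator contributes further terms to the expansion, are not covered here.

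\end{document}
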